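\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\sign}{sign}

\title{Off-Manifold Adversarial Examples in Trained ReLU Networks\\ of Any Width: A Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Melamed, Yehudai and Vardi proved that a two-layer ReLU network trained on a linear subspace of codimension $\ell$ has small adversarial perturbations orthogonal to the data, provided its width $m$ is below $\ell$ by a logarithmic factor. We determine when this conclusion holds for networks of arbitrary width. Let $\tau$ be the normalized distance of the trained neurons from their initial values. The conclusion holds, with a better bound, whenever $\min\{m,\tau^2\}\le c\ell$, and gradient descent can violate it by a factor of order $\sqrt{\ell}$ as soon as $\min\{m,\tau^2\}\ge C\ell$. On data with a constant margin, no width restriction is needed during the first $e^{c\sqrt{\ell}}$ steps, and this horizon is optimal up to the constant. In the regime of bounded $\tau$ our results extend to arbitrary curved data manifolds and, with an additive error, to deep networks in which all layers are trained.
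\end{abstract}

\section{Introduction}

The prediction of a trained neural network can often be reversed by a tiny change of its input \cite{szegedy}. One proposed explanation is geometric: the data occupy a manifold of small dimension, and training has little control over the many directions normal to it \cite{dimpled}.

Melamed, Yehudai and Vardi \cite{myv} made this rigorous for a two-layer ReLU network $N$ of width $m$, trained on a linear subspace $P\subset\R^d$ of codimension $\ell$. Their main theorem states that, for $x_0\in P$, with high probability some $z\in P^\perp$ reverses the sign of the output, where
\begin{equation}\label{eq:myv}
\norm{z}\le 8\sqrt2\,|N(x_0)|\,\frac{m}{k_{y_0}}\sqrt{\frac d\ell}~,
\qquad\text{provided}\quad \ell\ge 32(m-1)\log(m^2d)~.
\end{equation}
Here $k_{y_0}$ counts the active neurons that vote against the prediction. The hypothesis excludes every network that is as wide as its input. The authors attribute it to their proof technique, and they ask about curved manifolds and deeper networks.

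We find the correct replacement for this hypothesis. It involves the \emph{drift} $\tau=\sqrt{md}\,\max_i\norm{w_i-w_i^0}$, which measures how far the neurons have moved from initialization. If $m\le\ell/4$ \emph{or} $\tau\le c\sqrt\ell$, then the bound in (\ref{eq:myv}) holds with $m/k_{y_0}$ improved to its square root (Theorem~\ref{thm:main}). For gradient descent on data with a constant margin, this covers all widths for $e^{c\sqrt\ell}$ steps (Corollary~\ref{cor:gd}). Conversely, when both conditions fail by a constant factor, gradient descent can produce a network with $N(x_0)=\Theta(1)$ that resists every orthogonal perturbation of norm up to $\norm{x_0}$ (Theorem~\ref{thm:counter}). So the hypothesis of (\ref{eq:myv}) cannot simply be deleted, and our threshold is sharp up to constants.

The positive result for wide networks comes from a structural fact. Along one fixed direction, every network of drift at most $c\sqrt{\min\{m,\ell\}}$ is close to linear on entire lines (Theorem~\ref{thm:slope}). This fact does not use flatness of the data, so it gives small normal perturbations for an arbitrary manifold (Corollary~\ref{cor:manifold}). We also prove a version for any fixed depth, with all layers trained (Theorem~\ref{thm:deep}).

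\section{Related Works}

For networks with random weights, small adversarial perturbations were found in \cite{ds}. The restrictions on width and depth were relaxed in \cite{bcgt,bbc}, and Montanari and Wu \cite{mw} removed those on width. Convolutional networks are treated in \cite{daniely,dm}. These results do not cover training.

The closest result for wide trained networks is due to Wang, Ullah, Mianjy and Arora \cite{wang}. They show that a gradient step attacks every two-layer network whose drift is bounded by a constant, when $d^{2.4}\le m\le O(\exp(d^{0.24}))$. Together with (\ref{eq:myv}), this leaves out all widths between $d$ and $d^{2.4}$. Our Corollary~\ref{cor:universal} needs no relation between $m$ and $d$, and allows drift up to $c\sqrt{\min\{m,d\}}$ in their setting. It uses one direction for all inputs in a low dimensional subspace, and this direction can be confined to a prescribed subspace.

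Several papers build on \cite{myv}. Haldar, Xing and Song \cite{haldar} study the gap between ambient and intrinsic dimension for clustered data. Melamed, Yehudai and Shamir \cite{malt} study approximate linearity orthogonal to the data for smooth activations with derivative bounded away from zero, which excludes ReLU. Rabinovich and Weiss \cite{rw} consider any architecture with a linear first layer, as $d\to\infty$. They assume that the data lie exactly on a subspace, and that the gradient with respect to the first hidden layer is bounded below throughout a neighborhood of the input. Our deep result makes neither assumption but limits the drift, so the two are incomparable. A separate line of work derives non-robustness from the implicit bias of gradient flow at infinite time, for nearly orthogonal or clustered data \cite{vys,frei}.

We use several earlier ideas. The two-layer attack direction, and the observation that weights orthogonal to the data are never updated, come from \cite{myv}. Surjectivity of a narrow random layer was exploited in \cite{ds,el}, and Gaussian conditioning in \cite{mw}. Counting the neurons that switch during training is standard in the analysis of wide networks \cite{du,als}. Randomizing activation patterns by sign changes appears, for a fixed input, in \cite{hn}. We use it at inputs that depend on the weights, which is possible because the sign changes preserve the attack direction. The bound on the drift of gradient descent is quoted from Ji and Telgarsky \cite{jt}.

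\section{Setting}\label{sec:setting}

\paragraph{Notations.} We write $\norm{\cdot}$ for the Euclidean and operator norms, $\Pi_V$ for the orthogonal projection onto $V$, and $\sigma(a)=a_+=\max\{a,0\}$. The letters $c,C$ denote positive constants that may change from line to line. They are universal unless stated otherwise.

\subsection{Architecture and Training}

Outside Section~\ref{sec:deep} we use the model of \cite{myv}:
\[
N(x)=\sum_{i=1}^m u_i\,\sigma(\inner{w_i,x})~,\qquad u_i=\frac{\epsilon_i}{\sqrt m}~.
\]
The uniform signs $\epsilon_i$ and the initial weights $w_i^0\sim\Ncal(0,I_d/d)$ are independent, and $N_0$ is the initial network. The $w_i$ are trained by gradient descent (GD) or stochastic gradient descent on the loss $\frac1n\sum_{j=1}^n\log(1+e^{-y_jN(x_j)})$, with $\sigma'(0)=0$. The data and the choice of batches are independent of the initialization. The \emph{drift} of $N$ is
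\[
\tau=\sqrt{md}\,\max_{i}\norm{w_i-w_i^0}~.
\]

When we attack a point $x_0$, we assume $N(x_0)\ne0$ and put $y_0=\sign N(x_0)$. A vector $z$ is \emph{adversarial} if $y_0N(x_0+z)<0$. We let $k_{y_0}=\#\{i:\epsilon_i=-y_0,\ \inner{w_i,x_0}\ge0\}$. Bounds that divide by $k_{y_0}$ are asserted when $k_{y_0}\ge1$.

\begin{remark}[The scale of the drift]
Suppose the inputs have norm $\sqrt d$. Then the initial preactivations are standard normal, and training moves each by at most $\tau/\sqrt m$. A step of size $\eta$ increases $\tau$ by at most $\eta d$ times the current batch loss, because the logistic loss dominates the absolute value of its derivative.
\end{remark}

\subsection{Assumptions on the Data}

Perturbations are taken in a fixed subspace $V$ of dimension $\ell\ge1$, and we put
\[
\mu=\min\{m,\ell\}~.
\]
When we say that the data lie on $P$, we mean a linear subspace of codimension $\ell$, and we take $V=P^\perp$. In that case, let $\Fcal$ be generated by the signs, the vectors $\Pi_Pw_i^0$ and the batches. By induction, every update lies in $P$ and is $\Fcal$-measurable. Hence, as in \cite{myv},
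\begin{equation}\label{eq:frozen}
\Pi_Pw_i\text{ is $\Fcal$-measurable, and }(\Pi_{P^\perp}w_i)_i=(\Pi_{P^\perp}w_i^0)_i\text{ is independent of }\Fcal~.
\end{equation}

Two corollaries use the margin of \cite{jt}. A dataset has \emph{margin} $\gamma>0$ if $\norm{x_j}=\sqrt d$ for all $j$, and some measurable $f:\R^d\to\R^d$ with $\norm{f(w)}\le1$ for all $w$ satisfies
\[
y_j\,\E_{w\sim\Ncal(0,I_d)}\big[\inner{f(w),x_j/\sqrt d}\,\one\{\inner{w,x_j}>0\}\big]\ge\gamma\qquad\text{for all }j~.
\]
Linear separability with normalized margin $2\gamma$ is sufficient. More generally, any labeling of pairwise non-parallel points on this sphere has positive margin, since the associated kernel matrix is positive definite \cite{du}. Isometrically embedding the normalized data in a larger space does not decrease the margin.

\section{Large Slope Along a Universal Direction}\label{sec:slope}

A large gradient at one point does not produce an adversarial example, because the slope may disappear further on. In this section we control the slope on whole lines. Let
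\[
g=\Pi_V\sum_{i=1}^m u_iw_i^0~,\qquad v=\frac{g}{\norm g}~.
\]
For $V=P^\perp$ this is, up to sign, the direction used in \cite{myv}.

\begin{theorem}\label{thm:slope}
Let $V,U\subseteq\R^d$ be fixed subspaces of dimensions $\ell$ and $p$, and let $1\le t\le\mu$. With probability at least $1-Ce^{-t}$, the following holds simultaneously for all weights $w_1,\dots,w_m$, all $x\in U$ and all $r\in\R$:
\[
\left|N(x+rv)-N(x)-\frac r2\sqrt{\frac\ell d}\right|\le C\,\frac{\tau+\sqrt{p+t}}{\sqrt\mu}\cdot|r|\sqrt{\frac\ell d}~.
\]
\end{theorem}

The proof is in Appendix~\ref{app:slope}. Its starting point is that the vectors $\epsilon_iw_i^0$ are independent of the signs $\epsilon_i$, and they determine $v$. Now write $\sigma(a)=a/2+|a|/2$. The linear part of $N_0$ has slope $\norm g/2\approx\frac12\sqrt{\ell/d}$ along $v$. The other part remains a sum with independent random signs after $v$ is revealed, so its slope is small everywhere. Finally, training can only switch neurons that lie in a thin slab, and we bound the contribution of all slabs at once. No union bound over neurons is taken, so the width can be arbitrarily large.

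\begin{corollary}\label{cor:universal}
Suppose $\dim U\le c\mu$. With probability at least $1-Ce^{-c\mu}$, for every network with $\tau\le c\sqrt\mu$ and every $x_0\in U$, the vector $-y_0rv$ is adversarial for all $r\ge3|N(x_0)|\sqrt{d/\ell}$.
\end{corollary}

To see this, take $t=c\mu$ with $c$ small enough that the error in Theorem~\ref{thm:slope} is at most $\frac1{10}|r|\sqrt{\ell/d}$. (If $c\mu<1$, the probability bound is vacuous.) Note that a single vector of norm $3B\sqrt{d/\ell}$ flips all points of $U$ with $0<N(x_0)\le B$. Also, $v$ is uniform on the unit sphere of $V$, so $\norm v_\infty\le C\sqrt{\log(2d/\delta)/\ell}$ with probability at least $1-\delta$. The perturbation is therefore small in $L_\infty$ as well.

\section{Existence of an Adversarial Perturbation at Any Width}\label{sec:exist}

We now return to data on a linear subspace and state our main result.

\begin{theorem}\label{thm:main}
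Let $N$ have any width $m$ and be trained on data that lie on $P$, and let $x_0\in P$. With probability at least $1-Ce^{-c\ell}$ the following holds. If
\[
m\le\ell/4\qquad\text{or}\qquad\tau\le c\sqrt\ell~,
\]
then there is an adversarial $z\in P^\perp$ with
\begin{equation}\label{eq:main}
\norm z\le8\,|N(x_0)|\sqrt{\frac m{k_{y_0}}}\sqrt{\frac d\ell}~.
\end{equation}
For $m\le\ell/4$, this holds for all $x_0$ simultaneously with probability at least $1-e^{-\ell/16}$. For $m>\ell/4$, one can take $z=-3N(x_0)\sqrt{d/\ell}\;v$.
\end{theorem}

Appendix~\ref{app:exist} contains the proofs for this section. For narrow networks, the untrained block of the first layer is surjective, so we can raise exactly the active neurons that vote against the prediction. For all other widths we use Corollary~\ref{cor:universal}. The narrow case already improves the width condition, the norm bound and the success probability of \cite{myv}, although its perturbation direction depends on $x_0$.

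For data with a margin, the condition on the drift holds automatically for a very long time.

\begin{corollary}\label{cor:gd}
Suppose that $n$ examples lie on $P$ and have margin $\gamma$. Run GD with step size $\eta\le1/d$ for $T\ge2$ steps. Let $\delta\in(0,1/3)$, and assume
\[
\Lambda:=\log T+\sqrt{\log(n/\delta)}\le c\gamma^4\sqrt\ell~.
\]
Then for every width $m\ge1$ and every $x_0\in P$, with probability at least $1-3\delta-Ce^{-c\ell}$ there is an adversarial $z\in P^\perp$ satisfying (\ref{eq:main}).
\end{corollary}

The open problem in \cite{myv} asks for conditions under which a small perturbation exists orthogonally to the tangent space of a general data manifold. The next corollary gives such conditions. They involve neither the curvature nor the linear span of the manifold.

\begin{corollary}\label{cor:manifold}
Let $M\subset\R^d$ be a $C^1$ submanifold of codimension $\ell$, and let $x_0\in M$. With probability at least $1-Ce^{-c\mu}$, every network with $\tau\le c\sqrt\mu$ has an adversarial $z\in(T_{x_0}M)^\perp$ with $\norm z=3|N(x_0)|\sqrt{d/\ell}$. The drift condition holds with probability at least $1-3\delta$ after $T\geq 2$ steps of GD with $\eta\le1/d$ on any dataset of margin $\gamma$, provided $\Lambda\le c'\gamma^4\sqrt\mu$ for a small universal $c'$.
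\end{corollary}

\section{The Effects of Width and Drift on Robustness}\label{sec:tight}

In this section we show that both the bound and the hypothesis of Theorem~\ref{thm:main} are tight. The first result matches our upper bound up to a constant when $m>\ell/4$ or $k_{y_0}=\Omega(m)$.

\begin{theorem}\label{thm:lower}
Suppose the data lie on $P$, and let $x_0\in P$. With probability at least $1-Ce^{-\ell/2}$, if $\min\{m,\tau^2\}\le\ell$ then every adversarial $z\in P^\perp$ has $\norm z\ge c|N(x_0)|\sqrt{d/\ell}$.
\end{theorem}

\subsection{Robustness Above the Threshold}

\begin{theorem}\label{thm:counter}
There is a universal $C_0$ such that the following holds whenever $C_0\le\ell<d$ and $m\ge C_0\ell$. Let $x_0\in P$ with $\norm{x_0}=\sqrt d$, and let $\kappa\in(0,1]$. Run GD with $\eta\le1/(32d)$ on the single example $(-\kappa x_0,-1)$. With probability at least $1/3$:
\begin{enumerate}
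\item At every step at which $\tau\ge C_0\sqrt\ell$, we have $\frac14\le N(x_0)\le4$, $k_{y_0}\ge m/5$, and
\[
N(x_0+z)>0\qquad\text{for all }z\in P^\perp\text{ with }\norm z\le\norm{x_0}~.
\]
\item The drift increases at each step by at most $1/32$, and it is at least $C_0\sqrt\ell$ at every step $T\ge2C_0\sqrt\ell\,e^{2C_0\kappa\sqrt\ell}/(\eta d\kappa)$.
\end{enumerate}
\end{theorem}

For this network, (\ref{eq:myv}) and (\ref{eq:main}) would predict a perturbation of norm $O(\sqrt{d/\ell})$, while the true norm exceeds $\sqrt d$. Take $\eta=1/(32d)$. With $\kappa=1$ the data have margin $1/2$ and the failure occurs after $e^{O(\sqrt\ell)}$ steps, which matches the horizon in Corollary~\ref{cor:gd}. With $\kappa=\ell^{-1/2}$ it occurs after $O(\ell)$ steps.

Both theorems are proved in Appendix~\ref{app:tight}. In a wide network, any $z\in P^\perp$ adds noise of size $s=\norm z/\sqrt d$ to the preactivations. By convexity, this raises the mean output of each neuron near its kink. The attacker can change the output by only $O(s\sqrt\ell)$ beyond this effect. In our example, GD collects positive neurons at the kink and pushes negative neurons away from it. The noise then increases the output by at least a multiple of $s\min\{\tau,\sqrt m\}$, which defeats the attacker above the threshold.

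\subsection{Inputs Slightly Off the Subspace}

This obstruction is confined to a thin neighborhood of $P$. Further out, the attacker can rotate the orthogonal component of the input, which leaves the noise level unchanged. No condition on width or drift is then needed.

\begin{theorem}\label{thm:off}
Suppose the data lie on $P$, with $\ell\ge2$. Fix $x_0\in\R^d$, an integer $1\le k\le m$, and $0<r\le\operatorname{dist}(x_0,P)$. With probability at least $1-Ce^{-ck}-Ce^{-c\ell k^2/m^2}$ the following holds. If $k_{y_0}\ge k$ and $r>16|N(x_0)|\frac mk\sqrt{d/\ell}$, then there is an adversarial $z\in P^\perp$ with $\norm z\le\sqrt2\,r$.
\end{theorem}

For example, suppose $\ell=\Theta(d)$, $k=\Theta(m)$ and $|N(x_0)|=O(1)$. Then a sufficiently large constant distance from $P$ gives a perturbation of constant norm, at any width and after any number of steps.

\section{Deep Networks}\label{sec:deep}

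Consider a network with $L$ hidden layers of width $m$ and a scalar output,
\[
N(x)=W_{L+1}\,\sigma(W_L\cdots\sigma(W_1x))~.
\]
The initial entries are independent centered Gaussians, of variance $1/d$ in $W_1^0$ and $1/m$ in the other layers. All layers may be trained. With $\Delta_j=W_j-W_j^0$, we say that the drift is at most $\tau$ if
\[
\norm{\Delta_1}\le\tau/\sqrt d\qquad\text{and}\qquad\norm{\Delta_j}\le\tau/\sqrt m\quad(j\ge2)~.
\]
The attack direction comes from deleting the activations: $g=\Pi_V(W_{L+1}^0\cdots W_1^0)^\top$ and $v=g/\norm g$. It does not depend on the input.

\begin{theorem}\label{thm:deep}
For every $L\ge1$ and $\delta\in(0,1)$ there are $c,C>0$, depending only on $L$ and $\delta$, with the following property. Fix any $\ell$-dimensional subspace $V$ and any $x_0$ with $\norm{x_0}=\sqrt d$. With probability at least $1-\delta$, for every $\tau\in[1,c\sqrt\mu]$ and every network of drift at most $\tau$, the vector
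\[
z=-y_0\,C\left(|N(x_0)|+\frac{\tau^{5/4}}{\mu^{1/8}}\right)\sqrt{\frac d\ell}\;v\ \in V
\]
is adversarial.
\end{theorem}

The proof is in Appendix~\ref{app:deep}. Negating the incoming and outgoing weights of a neuron preserves $v$ but toggles that neuron. So the initial activation pattern at $x_0+rv$ behaves like independent coin flips, and the slope there is close to $2^{-L}\sqrt{\ell/d}$. We then show that training adds a nearly constant function along the attack.

We may take $V$ to be the normal space of any data manifold. The additive term tends to zero when $\tau=o(\mu^{1/10})$, and in particular when the drift is polylogarithmic in $\mu$. Throughout the allowed range, the proof gives $\norm z=O(\tau\norm{x_0}/\sqrt\ell)$.

\section{Conclusions and Future Work}

For two-layer networks trained on a subspace, small orthogonal perturbations are guaranteed up to the threshold $\min\{m,\tau^2\}\asymp\ell$, and can fail to exist beyond it. Below a corresponding bound on the drift, the guarantee extends to curved manifolds and deep networks.

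Three questions remain. Our counterexample protects a particular test point, and we do not know whether long training makes wide networks robust at most points of a natural distribution. For curved manifolds and deep networks, we do not treat drift beyond $c\sqrt\mu$. Finally, we do not know whether the additive term in Theorem~\ref{thm:deep} can be removed.

\appendix

\section{Probabilistic Tools}

We use Gaussian concentration: a $B$-Lipschitz function of a standard Gaussian vector exceeds its mean by $Ba$ with probability at most $e^{-a^2/2}$. We also use the following bounds \cite[Theorem II.13]{szarek}. For a standard Gaussian $m\times\ell$ matrix with $m\le\ell$, each of the inequalities
\begin{equation}\label{eq:singular}
s_{\min}\ge\sqrt\ell-\sqrt m-a~,\qquad s_{\max}\le\sqrt\ell+\sqrt m+a
\end{equation}
for its extreme singular values fails with probability at most $e^{-a^2/2}$.

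A \emph{slab} in a Euclidean space is a set $\{b:\inner{b,x}\in I\}$, where $I$ is any interval, possibly unbounded.

\begin{lemma}\label{lem:slab}
Let $(X_i,\zeta_i)_{i\le m}$ be i.i.d., where $X_i$ lies in a Euclidean space of dimension $p\ge1$ and $|\zeta_i|\le1+|Z_i|$ for a standard normal $Z_i$. For $t\ge1$, with probability at least $1-e^{-t}$,
\[
\Phi:=\sup_{H\text{ a slab}}\Big|\sum_i\zeta_i\one_H(X_i)-m\,\E[\zeta_1\one_H(X_1)]\Big|\le C\sqrt{m(p+t)}~.
\]
\end{lemma}

\begin{proof}
A slab is an intersection of at most two halfspaces, so slabs have VC dimension at most $Cp$. Their $\varepsilon$-covering numbers in $L^2(Q)$ are therefore at most $(2/\varepsilon)^{Cp}$, for every probability measure $Q$ and $\varepsilon\in(0,1)$ \cite[Theorem 8.3.18]{vershynin}. Symmetrize, condition on the sample, and apply Dudley's inequality with $Q$ proportional to $\sum_i\zeta_i^2\delta_{X_i}$. This gives
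\[
\E\Phi\le C\sqrt p\;\E\Big(\sum_i\zeta_i^2\Big)^{1/2}\le C\sqrt{mp}~.
\]
Replacing the $i$-th sample by $(X_i',\zeta_i')$ changes $\Phi$ by at most $|\zeta_i|+|\zeta_i'|$. So the $i$-th Doob martingale difference of $\Phi$ is bounded in absolute value by $|\zeta_i|+\E|\zeta_i|$, and is conditionally sub-Gaussian with a universal constant. Hence $\E e^{\theta(\Phi-\E\Phi)}\le e^{Cm\theta^2}$, and Chernoff's bound completes the proof.
\end{proof}

The next lemma separates the direction $v$ of Section~\ref{sec:slope} from the individual neurons. Define
\[
a_i=\epsilon_i\sqrt d\,w_i^0~,\qquad\bar a=\frac1m\sum_ia_i~.
\]
Let $\bar a'$ be a copy of $\bar a$ that is independent of everything else, and put
\[
\beta=\bar a-\bar a'~,\qquad b_i=a_i-\beta~,\qquad\xi_i=\inner{b_i,v}~,\qquad\lambda=\sqrt m\,\inner{\beta,v}~.
\]
These definitions give
\begin{equation}\label{eq:decouple}
\epsilon_i\sqrt d\,\inner{w_i^0,v}=\xi_i+\lambda/\sqrt m~.
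\end{equation}

\begin{lemma}\label{lem:decouple}
The direction $v$ is a function of $\bar a$. The objects $\bar a$, $(b_i)_i$ and $(\epsilon_i)_i$ are independent, and the $b_i$ are i.i.d.\ standard Gaussian vectors. The vector $(\xi_i)_i$ is standard Gaussian and independent of $(\epsilon_i,\Pi_{V^\perp}w_i^0)_i$. For $t\ge1$, we have $|\lambda-\sqrt\ell|\le C\sqrt t$ with probability at least $1-Ce^{-t}$.
\end{lemma}

\begin{proof}
By symmetry, the $a_i$ are i.i.d.\ standard Gaussian and independent of the signs. We have $g=\sqrt{m/d}\;\Pi_V\bar a$. The residuals $(a_i-\bar a)_i$ are independent of $\bar a$. Adding $\bar a'$ to them gives a copy of $(a_i)_i$ that is independent of $\bar a$ and of the signs. In particular, $(\xi_i)_i$ is standard Gaussian. It is a function of $(\Pi_Va_i)_i$ and $\bar a'$, which gives its stated independence. Finally,
\[
\lambda=\norm{\Pi_V\sqrt m\,\bar a}-\inner{\sqrt m\,\bar a',v}
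\]
is the norm of a standard Gaussian vector in $V$ minus a standard normal variable. Apply Gaussian concentration to both terms.
\end{proof}

\section{Proofs from Section~\ref{sec:slope}}\label{app:slope}

\begin{proof}[Proof of Theorem~\ref{thm:slope}]
Put $S=\sqrt{p+t}$ and $U'=U+\R v$. Conditionally on $\bar a$, apply Lemma~\ref{lem:slab} to $X_i=\Pi_{U'}b_i$, with each of the five choices
\[
\zeta_i=1,\quad\xi_i,\quad|\xi_i|,\quad\epsilon_i,\quad\epsilon_i\xi_i~.
\]
With probability at least $1-Ce^{-t}$, all five suprema are at most $CS\sqrt m$, and $|\lambda-\sqrt\ell|\le C\sqrt t$. Since $t\le\ell$, we then have $|\lambda|\le C\sqrt\ell$. The rest of the proof is deterministic on this event.

Fix any weights and any nonzero $x\in U'$, and let
\[
D(x)=\sum_iu_i\,\one\{\inner{w_i,x}>0\}\,\inner{w_i,v}~.
\]
Consider the slabs
\[
H=\{b:\inner{b+\beta,x}>0\}~,\qquad B=\{b:|\inner{b+\beta,x}|\le\tau\norm x/\sqrt m\}~.
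\]
Membership in them depends only on $\Pi_{U'}b$. Our estimates are uniform over slabs, so they apply to $H$ and $B$ although these depend on the sample.

Put $\chi_i=\frac12+\epsilon_i(\one_H(b_i)-\frac12)\in\{0,1\}$. We have
\[
\sqrt d\,\inner{w_i^0,x}=\epsilon_i\inner{b_i+\beta,x}~,\qquad\sqrt d\,|\inner{w_i-w_i^0,x}|\le\tau\norm x/\sqrt m~.
\]
Therefore $\one\{\inner{w_i,x}>0\}=\chi_i$ whenever $b_i\notin B$. Also $\sqrt d\sum_i|u_i|\,|\inner{w_i-w_i^0,v}|\le\tau$. By (\ref{eq:decouple}),
\begin{equation}\label{eq:D}
\left|\sqrt d\,D(x)-\frac1{\sqrt m}\sum_i\chi_i\Big(\xi_i+\frac\lambda{\sqrt m}\Big)\right|
\le\tau+\frac1{\sqrt m}\sum_i\one_B(b_i)\Big(|\xi_i|+\frac{|\lambda|}{\sqrt m}\Big)~.
\end{equation}

The weights $\epsilon_i$ and $\epsilon_i\xi_i$ have mean zero on every fixed slab, and $\xi_i$ has mean zero on the whole space. Hence
\[
\Big|\frac1{\sqrt m}\sum_i\chi_i\xi_i\Big|\le CS~,\qquad\Big|\frac1m\sum_i\chi_i-\frac12\Big|\le\frac{CS}{\sqrt m}~.
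\]

To bound the right side of (\ref{eq:D}), let $b$ be a fresh standard Gaussian vector and $Z=\inner{b,x}/\norm x$. The event $b\in B$ restricts $Z$ to an interval of length $2\tau/\sqrt m$, and $\E[\,|\inner{b,v}|\mid Z]\le1+|Z|$. The function $(1+|a|)e^{-a^2/2}$ is bounded. So both $\Pr[b\in B]$ and $\E[|\inner{b,v}|\one_B(b)]$ are at most $C\tau/\sqrt m$. The right side of (\ref{eq:D}) is thus at most $C(\tau+S)(1+|\lambda|/\sqrt m)$.

Combining these estimates,
\[
\big|\sqrt d\,D(x)-\tfrac12\sqrt\ell\big|\le C(\tau+S)\big(1+\sqrt{\ell/m}\big)\le C(\tau+S)\sqrt{\ell/\mu}~.
\]
For $x\in U$, the function $r\mapsto N(x+rv)$ is continuous and piecewise affine, with derivative $D(x+rv)$ at all but finitely many $r$. Integrating proves the theorem.
\end{proof}

\section{Proofs from Section~\ref{sec:exist}}\label{app:exist}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose $m\le\ell/4$. By (\ref{eq:frozen}), the map $G:P^\perp\to\R^m$, $Gz=(\inner{w_i,z})_i$, has i.i.d.\ $\Ncal(0,1/d)$ entries in an orthonormal basis. Apply (\ref{eq:singular}) with $a=\sqrt{\ell/8}$. With probability at least $1-e^{-\ell/16}$,
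\[
s_{\min}(G)\ge\big(\tfrac12-\tfrac1{\sqrt8}\big)\sqrt{\ell/d}\ge\tfrac17\sqrt{\ell/d}~.
\]
Given $x_0$, let $F$ be the set of neurons counted by $k=k_{y_0}$. Let $z$ be the solution of minimal norm of
\[
Gz=\frac87\,|N(x_0)|\,\frac{\sqrt m}k\,\one_F~.
\]
Then $\norm z\le8|N(x_0)|\sqrt{m/k}\sqrt{d/\ell}$. The neurons in $F$ stay active and the others are unchanged. Hence $y_0N(x_0+z)=|N(x_0)|-\frac87|N(x_0)|<0$.

If $m>\ell/4$, then $\mu\ge\ell/4$. Apply Corollary~\ref{cor:universal} with $V=P^\perp$ and $U=\R x_0$.
\end{proof}

The next lemma is the part of \cite[Theorem 2.2]{jt} that we need. Their normalization is obtained by replacing $w_i$, $x_j$ and $\eta$ with $\sqrt d\,w_i$, $x_j/\sqrt d$ and $\eta d$.

\begin{lemma}[Ji and Telgarsky]\label{lem:jt}
Suppose the data have margin $\gamma$. Let $\varepsilon\in(0,1)$, $\delta\in(0,1/3)$ and
\[
B=\frac4\gamma\Big(\sqrt{2\log(4n/\delta)}+\log(4/\varepsilon)\Big)~.
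\]
If $m\ge4096B^2/\gamma^6$ and $\eta\le1/d$, then with probability at least $1-3\delta$, all GD iterates of index less than $\lceil2B^2/(\eta d\varepsilon)\rceil$ have drift at most $4B/\gamma$.
\end{lemma}

\begin{proof}[Proof of Corollaries~\ref{cor:gd} and~\ref{cor:manifold}]
Take $\varepsilon=1/T$ in Lemma~\ref{lem:jt}. Then $1\le B\le C\Lambda/\gamma$, and the range of iterates includes step $T$. If $\Lambda\le c'\gamma^4\sqrt\mu$ with $c'$ small, the width requirement holds and
\[
\tau\le C\Lambda/\gamma^2\le Cc'\sqrt\mu~.
\]
Corollary~\ref{cor:manifold} now follows from Corollary~\ref{cor:universal} with $V=(T_{x_0}M)^\perp$ and $U=\R x_0$. For Corollary~\ref{cor:gd}, if $m\le\ell/4$ then Theorem~\ref{thm:main} applies directly. Otherwise $\mu\ge\ell/4$, and the bound above verifies its drift condition.
\end{proof}

\section{Proofs from Section~\ref{sec:tight}}\label{app:tight}

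Let $Z$ be standard normal, with density $\varphi$, and define
\begin{equation}\label{eq:psi}
\psi(a)=\E\sigma(a+Z)-\sigma(a)=\E(Z-|a|)_+=\int_0^\infty\one\{|a|\le b\}\Pr[Z>b]\,db~.
\end{equation}
This function is even, $1$-Lipschitz and strictly decreasing in $|a|$, and $\psi(0)<1$. For $x_0\in P$ write $h_i=\inner{w_i,x_0}$, $h_i^0=\inner{w_i^0,x_0}$ and
\[
K(s)=\sum_iu_i\,\psi(h_i/s)\qquad(s>0)~.
\]

\begin{lemma}\label{lem:smooth}
Suppose the data lie on $P$, let $x_0\in P$, and let $R>0$ be $\Fcal$-measurable. With probability at least $1-e^{-\ell/2}$, all $z\in P^\perp$ with $0<\norm z\le R$ satisfy
\[
|N(x_0+z)-N(x_0)-sK(s)|\le5R\sqrt{\ell/d}~,\qquad s=\norm z/\sqrt d~.
\]
\end{lemma}

\begin{proof}
Condition on $\Fcal$. By (\ref{eq:frozen}), the terms $u_i[\sigma(h_i+\inner{w_i^0,z})-\sigma(h_i)]$ are independent, and their sum has mean $sK(s)$. Let $\Phi$ be the supremum over $z$ of the absolute deviation from this mean. The maps $a\mapsto\sigma(h_i+a)-\sigma(h_i)$ are contractions that vanish at zero. Symmetrization and the contraction inequality \cite[Theorem 4.12]{lt} each cost a factor $2$, so with fresh signs $\epsilon_i'$,
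\[
\E\Phi\le\frac{4R}{\sqrt m}\,\E\Big\|\sum_i\epsilon_i'\,\Pi_{P^\perp}w_i^0\Big\|\le4R\sqrt{\ell/d}~.
\]
Since $\sum_iu_i^2=1$, the variable $\Phi$ is an $(R/\sqrt d)$-Lipschitz function of the standard Gaussian array $(\sqrt d\,\Pi_{P^\perp}w_i^0)_i$. Gaussian concentration finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By homogeneity assume $\norm{x_0}=\sqrt d$, so that the $h_i^0$ are standard normal. We always have $|K(s)|\le\sqrt m$. By (\ref{eq:psi}), we also have
\[
|K(s)|\le\sup_{b\geq 0}\Big|\sum_iu_i\one\{|h_i|\le b\}\Big|~.
\]
Replacing $h_i$ by $h_i^0$ changes an indicator only if $h_i^0$ is within $\tau/\sqrt m$ of $b$ or $-b$. Apply Lemma~\ref{lem:slab} with $X_i=h_i^0$, $t=\ell$ and $\zeta_i\in\{1,\epsilon_i\}$. It bounds the supremum by $C(\tau+\sqrt\ell)$.

Under the hypothesis, then, $|K(s)|\le C\sqrt\ell$ for all $s$. Lemma~\ref{lem:smooth} gives $|N(x_0+z)-N(x_0)|\le CR\sqrt{\ell/d}$ for $\norm z\le R$. Take $R=c|N(x_0)|\sqrt{d/\ell}$ with $c$ small.
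\end{proof}

Theorem~\ref{thm:counter} concerns all steps at once, so we need an estimate that is uniform along the trajectory. Let $\norm{x_0}=\sqrt d$. For $A\ge0$ and $z\in P^\perp$ define
\[
h_i(A)=\begin{cases}h_i^0&\text{if }h_i^0\ge0~,\\ \min\{h_i^0+\epsilon_iA,\,0\}&\text{if }h_i^0<0~,\end{cases}
\qquad
F_A(z)=\sum_iu_i\,\sigma\big(h_i(A)+\inner{w_i^0,z}\big)~.
\]

\begin{lemma}\label{lem:pile}
Let $C_0$ be a large universal constant, $\ell\ge C_0$ and $m\ge C_0\ell$. With probability at least $1-C(\log\ell)e^{-\ell/2}$, we have $F_A(z)\ge N_0(x_0)-1/8$ for all $A\ge C_0\sqrt{\ell/m}$ and all $z\in P^\perp$ with $\norm z\le\sqrt d$.
\end{lemma}

\begin{proof}
Each $\epsilon_ih_i(A)$ is nondecreasing in $A$, and hence so is $F_A(z)$. It therefore suffices to treat the single value $A=\min\{C_0\sqrt{\ell/m},1\}$. Note that $F_A(0)=N_0(x_0)$ and $A\sqrt m\ge\sqrt{C_0\ell}$.

Let $K_A(s)=\sum_iu_i\psi(h_i(A)/s)$. Neurons with $h_i^0\ge0$ contribute zero to its mean. For $0<s\le1$, monotonicity of $\psi$ gives
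\begin{align*}
\E K_A(s)&=\frac{\sqrt m}2\int_0^\infty\Big[\psi\Big(\frac{(h-A)_+}s\Big)-\psi\Big(\frac{h+A}s\Big)\Big]\varphi(h)\,dh\\
&\ge\frac{\sqrt m}2\,\varphi(2)\int_0^{1+A}\Big[\psi\Big(\frac{(h-A)_+}s\Big)-\psi\Big(\frac hs\Big)\Big]dh\\
&=\frac{\sqrt m}2\,\varphi(2)\Big[A\psi(0)-\int_1^{1+A}\psi(h/s)\,dh\Big]
\ \ge\ \frac{\varphi(2)}2\big(\psi(0)-\psi(1)\big)A\sqrt m~.
\end{align*}
For either value of $\epsilon_i$, the map $h_i^0\mapsto h_i(A)$ is nondecreasing. So the condition $|h_i(A)|\le b$ restricts $h_i^0$ to an interval. Apply Lemma~\ref{lem:slab} with $X_i=h_i^0$, $t=\ell$ and $\zeta_i=\one\{\epsilon_i=\pm1\}$, and integrate using (\ref{eq:psi}). With probability at least $1-2e^{-\ell}$, we get $|K_A(s)-\E K_A(s)|\le C\sqrt\ell$ for all $s$. For large $C_0$ it follows that
\[
K_A(s)\ge10\sqrt\ell\qquad(0<s\le1)~.
\]

The proof of Lemma~\ref{lem:smooth} only uses that the $h_i$ are $\Fcal$-measurable, so it applies to $F_A$ and $K_A$. Use it with $R_j=2^{-j}\sqrt d$ for $0\le j\le J=\lceil\log_2(40\sqrt\ell)\rceil$, and let $s=\norm z/\sqrt d$. If $R_j/2<\norm z\le R_j$ for such a $j$, the error is at most $10s\sqrt\ell\le sK_A(s)$. If $\norm z\le R_J$, the error is at most $1/8$ and $K_A(s)\geq 0$. In both cases $F_A(z)\ge F_A(0)-1/8$.
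\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Let $N_t$ be the network after $t$ steps. Every update is parallel to $x_0$, and acts on $h_i$ by
\[
h_i\leftarrow h_i+\frac{\epsilon_i\alpha_t}{\sqrt m}\one\{h_i<0\}~,\qquad
\alpha_t=\frac{\eta d\kappa}{1+e^{-N_t(-\kappa x_0)}}\in\Big(0,\frac1{32}\Big]~.
\]
Suppose some neuron has $\epsilon_i=-1$ and $h_i^0<0$. It moves at every step, so after $T$ steps $\tau=\sum_{t<T}\alpha_t$. Put $A=\tau/\sqrt m$. Then $h_i=h_i(A)$, except that a neuron with $\epsilon_i=1$ may overshoot zero by at most $1/(32\sqrt m)$ before it stops. Consequently, for all $z\in P^\perp$,
\[
F_A(z)\le N(x_0+z)\le F_A(z)+1/32~.
\]

By the central limit theorem, $N_0(x_0)$ converges in distribution to $\Ncal(0,1/2)$ as $m\to\infty$, and this law gives $[1/4,3]$ mass greater than $0.36$. By Chebyshev's inequality, $|N_0(-x_0)|\le\sqrt\ell$ with probability at least $1-1/\ell$. With probability at least $1-Ce^{-cm}$, each of the four sign patterns of $(\epsilon_i,h_i^0)$ occurs at least $m/5$ times. For large $C_0$, with probability at least $1/3$ we have $N_0(x_0)\in[1/4,3]$ together with the last two events and the conclusion of Lemma~\ref{lem:pile}.

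On this event $1/4\le N(x_0)\le4$. Also $k_{y_0}\ge m/5$, because neurons with $h_i^0\ge0$ never move. If $\tau\ge C_0\sqrt\ell$, then $N(x_0+z)\ge1/8$ for all $z\in P^\perp$ with $\norm z\le\sqrt d$. This proves the first item.

While $\tau<C_0\sqrt\ell$, we have $|N(-\kappa x_0)|\le\kappa(\sqrt\ell+\tau)\le2C_0\kappa\sqrt\ell$. Hence $\alpha_t\ge\frac12\eta d\kappa\,e^{-2C_0\kappa\sqrt\ell}$ during that period, which proves the second item.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:off}]
We treat $y_0=1$. The other sign is symmetric and at most doubles the failure probability. Write $x_0=x_P+\rho\,\nu$, where $x_P\in P$, $\nu\in P^\perp$ is a unit vector, and $\rho\ge r$. Use Lemma~\ref{lem:decouple} with $V=P^\perp\cap\nu^\perp$, which has dimension $\ell-1$. With probability at least $1-Ce^{-c\ell}$ we have $\lambda\ge\sqrt\ell/2$. Set
\[
z=\big(\sqrt{\rho^2-r^2}-\rho\big)\nu-rv~,\qquad\text{so that }\norm z^2\le2r^2~.
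\]
With $Z_i=\sqrt d\,\inner{w_i^0,\nu}$, put
\[
h_i=\inner{w_i,x_P}+\frac{\rho Z_i}{\sqrt d}~,\qquad
h_i'=\inner{w_i,x_P}+\frac{\sqrt{\rho^2-r^2}\,Z_i-r\epsilon_i\xi_i}{\sqrt d}~.
\]
Then $\inner{w_i,x_0}=h_i$, and by (\ref{eq:decouple}), $\inner{w_i,x_0+z}=h_i'-\epsilon_ir\lambda/\sqrt{md}$. Let $k_-$ and $k_-'$ count the indices with $\epsilon_i=-1$ for which $h_i\ge0$ and $h_i'\ge0$, respectively. When $\lambda\ge0$, monotonicity of $\sigma$ gives
\begin{equation}\label{eq:off}
N(x_0+z)\le N(x_0)+X-\frac{k_-'}m\cdot\frac{r\lambda}{\sqrt d}~,\qquad X=\sum_iu_i\big(\sigma(h_i')-\sigma(h_i)\big)~.
\end{equation}

Given $\Fcal$, the pairs $(h_i,h_i')$ are independent. Each is Gaussian with equal means and equal variances, hence exchangeable. So the terms of $X$ are independent and symmetric. The $i$-th term is bounded in absolute value by $|h_i'-h_i|/\sqrt m$, where $h_i'-h_i$ is centered Gaussian with variance at most $2r^2/d$. Comparing hyperbolic cosines gives $\E e^{\theta X}\le e^{\theta^2r^2/d}$. Therefore $X\le\frac{rk}{16m}\sqrt{\ell/d}$, except with probability $e^{-c\ell k^2/m^2}$.

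Now condition also on the unordered pairs $\{h_i,h_i'\}$. Then $k_-=k_0+Y$ and $k_-'=k_0+J-Y$, where $k_0,J$ are fixed and $Y\sim\operatorname{Bin}(J,1/2)$. If $k_-\ge k$ and $k_-'<k/4$, then $J>3k/4$ and $J-Y<J/3$. By Hoeffding's inequality this has probability at most $e^{-k/24}$.

Outside these exceptional events, if $k_-\ge k$ then (\ref{eq:off}) gives
\[
N(x_0+z)\le N(x_0)-\frac{rk}{16m}\sqrt{\ell/d}<0~.\qedhere
\]
\end{proof}

\section{Proofs from Section~\ref{sec:deep}}\label{app:deep}

In this appendix constants may depend on $L$ and $\delta$. We may assume that $\mu$ exceeds any such constant, since otherwise $[1,c\sqrt\mu]$ is empty. Write
\[
x(\rho)=x_0+\rho\sqrt{d/\ell}\;v~.
\]
Let $D_j(\rho)$ be the diagonal activation matrix of layer $j$ of $N_0$ at $x(\rho)$. Zero preactivations are resolved by one independent fair coin per neuron. Define
\[
Y(\rho)=\frac d\ell\,W_{L+1}^0D_L(\rho)W_L^0\cdots D_1(\rho)W_1^0\,g~,\qquad
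q_j=\big(W_{L+1}^0D_L(0)\cdots D_{j+1}(0)W_{j+1}^0\big)^\top~,
\]
where $q_L=(W_{L+1}^0)^\top$.

\begin{lemma}\label{lem:signs}
For each fixed $\rho$ and each $1\le j\le L$,
\[
\E\big(Y(\rho)-2^{-L}\big)^2\le\frac C\mu~,\qquad\E\Big(\frac d\ell\norm g^2-1\Big)^2\le\frac C\mu~,\qquad\E\norm{q_j}_8^8\le\frac C{m^3}~.
\]
\end{lemma}

\begin{proof}
Let $S_1,\dots,S_L$ be independent diagonal matrices of uniform signs, and let $S_0$ and $S_{L+1}$ be identities. Replace $W_j^0$ by $S_jW_j^0S_{j-1}$. This preserves the law of the weights and the value of their product. In particular, it preserves $g$ and $x(\rho)$.

In the new network, the preactivation of layer $j$ at $x(\rho)$ is $S_j$ times a vector determined by the original weights and $S_1,\dots,S_{j-1}$. So, given the original weights, the new activation matrices $\tilde D_j$ have i.i.d.\ Bernoulli$(1/2)$ diagonal entries. Since $S_j\tilde D_jS_j=\tilde D_j$, the signs cancel in $Y(\rho)$, and only change coordinate signs in $q_j$. We may therefore compute each expectation with masks $\tilde D_j$ that are independent of the weights.

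Set $f_{L+1}=f_{L+1}'=1$ and
\[
f_j=\tilde D_j(W_{j+1}^0)^\top f_{j+1}~,\qquad f_j'=(W_{j+1}^0)^\top f_{j+1}'~.
\]
Given $f_{j+1}$, the vector $(W_{j+1}^0)^\top f_{j+1}$ has law $\Ncal(0,\norm{f_{j+1}}^2I_m/m)$, and likewise for $f'_{j+1}$. By induction $\E\norm{f_j}^8,\E\norm{f_j'}^8\le C$, and the third claim follows.

Given $(f_{j+1},f_{j+1}')$, the inner product $\inner{f_j,f_j'}$ is a sum of $m$ i.i.d.\ terms. Its mean is $\frac12\inner{f_{j+1},f_{j+1}'}$ and its variance is at most $3\norm{f_{j+1}}^2\norm{f_{j+1}'}^2/m$. Hence $\E(\inner{f_1,f_1'}-2^{-L})^2\le C/m$. Finally, $Y(\rho)$ has the law of
\[
\frac d\ell\,\inner{\Pi_V(W_1^0)^\top f_1,\ \Pi_V(W_1^0)^\top f_1'}~.
\]
This has conditional mean $\inner{f_1,f_1'}$ and conditional variance at most $3\norm{f_1}^2\norm{f_1'}^2/\ell$, which gives the first claim. The same calculation without masks gives the second.
\end{proof}

\begin{lemma}\label{lem:deepinit}
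With probability at least $1-\delta/2$, for all $\rho\in[1/\mu,\sqrt\mu]$ and $y\in\{\pm1\}$,
\[
y\big(N_0(x(y\rho))-N_0(x_0)\big)\ge2^{-L-2}\rho~.
\]
\end{lemma}

\begin{proof}
For almost every $\rho$, the derivative of $N_0(x(\rho))$ equals $Y(\rho)/\sqrt{d\norm g^2/\ell}$. The rule for ties is irrelevant here, because a preactivation that vanishes on an interval has zero derivative there. By Lemma~\ref{lem:signs}, Markov's inequality and a union bound, with probability at least $1-C(\log\mu)/\sqrt\mu$ we have $d\norm g^2/\ell\le4$ and
\[
\int_{-R}^R|Y(a)-2^{-L}|\,da\le2^{-L-2}R\qquad\text{for all powers of two }R\in[1/\mu,2\sqrt\mu]~.
\]
Choose $R\in[\rho,2\rho)$. The integral of $Y$ over each of $[0,\rho]$ and $[-\rho,0]$ is then at least $2^{-L-1}\rho$.
\end{proof}

\begin{lemma}\label{lem:deeptrain}
With probability at least $1-\delta/2$ the following holds. For all $\tau\ge1$ and $\rho\in\R$ with $\omega:=(\tau+|\rho|)/\sqrt\mu\le1$, every network of drift at most $\tau$ satisfies
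\[
|N(x_0)|\le C_1\tau~,\qquad\big|(N-N_0)(x(\rho))-(N-N_0)(x_0)\big|\le C_1\tau\,\omega^{1/4}~,
\]
where $C_1$ depends only on $L$ and $\delta$.
\end{lemma}

\begin{proof}
Let $h_j^0\in\R^m$ be the preactivation of layer $j$ of $N_0$ at $x_0$. With probability at least $1-\delta/2$ we have:
\begin{enumerate}
\item[(i)] $\norm{W_j^0}\le C$ for $j\ge2$, $\norm{W_1^0\Pi_V}\le C\sqrt{(m+\ell)/d}$, $\norm{h_1^0}\le C\sqrt m$ and $|N_0(x_0)|\le C$;
\item[(ii)] for all $j$ and $a>0$, at most $C(am+\sqrt m)$ coordinates of $h_j^0$ lie in $[-a,a]$, and none is zero;
\item[(iii)] $\norm{q_j}_8\le Cm^{-3/8}$ for all $j$.
\end{enumerate}
Item (i) follows from (\ref{eq:singular}) and Markov's inequality, and (iii) from Lemma~\ref{lem:signs}. For (ii), given the preceding layers, the coordinates of $h_j^0$ are i.i.d.\ centered Gaussians. Their variance is $1$ for $j=1$, and $\norm{\sigma(h_{j-1}^0)}^2/m$ otherwise. By Chebyshev's inequality, all these variances are at least $4^{-L}$ with probability at least $1-C/m$. Now apply Lemma~\ref{lem:slab} in dimension one.

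Fix $\theta\in[0,1]$, and consider the network $N^\theta$ with weights $W_j^0+\theta\Delta_j$ at the input $x=x(\rho)$. Denote its preactivations by $h_j$ and its activation matrices by $D_j$. Define the backward vectors by
\[
p_{L+1}=1~,\qquad p_j=D_j(W_{j+1}^0+\theta\Delta_{j+1})^\top p_{j+1}~.
\]
A superscript $0$ on these quantities means $\theta=\rho=0$. We have $\norm{x-x_0}\le\omega\sqrt d$ and $\norm{\Delta_j}\le\omega$ for $j\ge2$. By (i),
\[
\norm{h_1-h_1^0}\le C|\rho|\sqrt{(m+\ell)/\ell}+2\tau\le C\omega\sqrt m~.
\]
Induction on the layers gives $\norm{h_j-h_j^0}\le C\omega\sqrt m$, $\norm{h_j}\le C\sqrt m$ and $\norm{p_j}\le C$.

A neuron that changes its state either starts within $\omega^{2/3}$ of zero or moves by at least $\omega^{2/3}$. By (ii) and $\omega\ge m^{-1/2}$, there are at most $C\omega^{2/3}m$ such neurons in each layer. H\"older's inequality and (iii) give
\[
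\norm{(D_j-D_j^0)q_j}\le(C\omega^{2/3}m)^{3/8}\norm{q_j}_8\le C\omega^{1/4}~.
\]
Since $q_j=(W_{j+1}^0)^\top p_{j+1}^0$, we obtain
\[
\norm{p_j-p_j^0}\le C\norm{p_{j+1}-p_{j+1}^0}+C\omega+C\omega^{1/4}~,
\]
and so $\norm{p_j-p_j^0}\le C\omega^{1/4}$ for all $j$.

The function $\theta\mapsto N^\theta(x)$ is continuous and piecewise polynomial. For almost every $\theta$,
\[
\frac{d}{d\theta}N^\theta(x)=\inner{p_1,\Delta_1x}+\sum_{j=2}^{L+1}\inner{p_j,\Delta_j\sigma(h_{j-1})}~.
\]
Let $\Gamma$ be the value of the right side at $\theta=\rho=0$. The vectors $\Delta_1x$ and $\Delta_j\sigma(h_{j-1})$ have norm at most $C\tau$, and differ from their values at $\theta=\rho=0$ by at most $C\tau\omega$. Hence $|\Gamma|\le C\tau$, and integrating over $\theta$ gives
\[
|(N-N_0)(x(\rho))-\Gamma|\le C\tau\omega^{1/4}~.
\]
Applying this at $\rho$ and at $0$ proves both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
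Work on the events of Lemmas~\ref{lem:deepinit} and~\ref{lem:deeptrain}, and set
\[
\rho=2^{L+4}(C_1+1)\big(|N(x_0)|+\tau^{5/4}\mu^{-1/8}\big)~.
\]
Then $\mu^{-1/8}\le\rho\le C\tau$. So for $\tau\le c\sqrt\mu$ with $c$ small, we have $\omega\le1$ and both lemmas apply. Since $\tau(\tau+\rho)^{1/4}\le\tau^{1/4}(\tau+\rho)$,
\[
\tau\omega^{1/4}\le\tau^{5/4}\mu^{-1/8}+c^{1/4}\rho~.
\]
Decrease $c$ so that $C_1c^{1/4}\le2^{-L-3}$. Then
\[
y_0N(x(-y_0\rho))\le|N(x_0)|-2^{-L-2}\rho+C_1\tau\omega^{1/4}
\le|N(x_0)|+C_1\tau^{5/4}\mu^{-1/8}-2^{-L-3}\rho<0~.\qedhere
\]
\end{proof}

\end{document}
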